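# Detection of a Sparse Change in Gaussian AR(1) Series That Are Only $k$-wise Independent

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider $N$ stationary Gaussian AR(1) noise sequences of length $T$, with a mean change of at least a fixed size in $V$ of them at a common time. Let $T$ be at least polynomial and at most stretched exponential in $N$. In place of mutual independence we assume that every $k$ sequences are independent, with $k$ even. We find the detection boundary, with its exact constant, when $\min(V,k)=o(\log T/\log N)$ and when $V$ is a power of $N$ in the usual sparse range. In that range the classical boundary survives if $k\gg\log T/\log N$, and a strictly larger explicit boundary replaces it if $k\sim\log T/(\lambda\log N)$ with $\lambda>0$. If the innovation vectors are also i.i.d. over time, the critical order of $k$ in that range falls to $\log T/(\log N)^2$. We then find the exact boundary on both sides of the critical order, but only its order of magnitude at the critical order.

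## 1 Introduction

We observe $N$ time series of length $T$ and test for a mean change shared by a small number $V$ of them. A *detection boundary* is the smallest distance $h$ between such a change and its neighbours at which both error probabilities can tend to 0.

For independent observations the boundary is known. Ingster [2] and Donoho and Jin [3] found it for a sparse normal mixture. Chan and Walther [4] extended it to aligned signals in long sequences and obtained a constant $\rho_Z(\beta,\zeta)$, where $V\sim N^{1-\beta}$ and $\log T\sim N^\zeta$. Hu, Huang, Chen and Chan [5] proved matching bounds for change-points. Xiang and Gao [6] gave sharp boundaries for a single change.

Huang [1] extended the upper bounds of [5] to Gaussian AR(1) sequences, using a sparsity likelihood (SL-based) algorithm. That paper assumes mutual independence of the sequences and asks whether the assumption can be relaxed. Its data analysis checks the model through the correlation matrix and Mardia's test, which involve joint moments of order at most four. Dependence has also been studied by Hall and Jin [7], Liu, Gao and Samworth [8] and Enikeeva, Munk, Pohlmann and Werner [9]. Their noise is jointly Gaussian, so that uncorrelated sequences are automatically mutually independent.

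A standard way to measure the amount of independence is to require it for every $k$ variables. Tail bounds under this condition are due to Schmidt, Siegel and Srinivasan [10] and Bellare and Rompel [11]. Benjamini, Gurel-Gurevich and Peled [12] and Peled, Yadin and Yehudayoff [13] studied the largest probability that $k$-wise independent bits all equal 1. O'Donnell and Zhao [14] showed how to correct a law on the cube into a $k$-wise uniform one. These papers do not treat detection boundaries.

In this work we determine how far the independence assumption in Theorem 1 of [1] can be relaxed on this scale. For $V\sim N^{1-\beta}$ with $\frac{1-\zeta}{2}<\beta<1-\zeta$, the answer depends on $\lambda=\lim\log T/(k\log N)$. If $\lambda=0$, a counting test keeps the guarantee of [1]. If $\lambda>0$, no test keeps it, and we find the boundary that takes its place. The lower bounds use one stationary noise law, which may be revealed to the statistician. This law contains rare windows that imitate the whole distribution of a sparse change.

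The paper is organized as follows. Section 2 gives the model and two tests. Section 3 states the boundaries, and Section 4 evaluates them. Section 5 lists what remains open. The proofs are in the Appendix.

## 2 Model with $k$-wise independent sequences and change-point detection

Let $|\varphi|<1$ be fixed and known. For $1\le n\le N$ and $1\le t\le T$, let

$$X_t^n=\mu_t^n+\sqrt{1-\varphi^2}\sum_{j\ge0}\varphi^j\varepsilon^n_{t-j}.\tag{1}$$

Each row $(\varepsilon_t^n)_{t\in\mathbb Z}$ consists of i.i.d. standard normal variables. The noise in each sequence is thus a stationary Gaussian AR(1) process with variance 1 and long-run variance $B=\frac{1+\varphi}{1-\varphi}$.

Let $k$ be even, with $2\le k\le N$. We use two classes of laws for the array $\varepsilon$.

- $\mathcal P_k$ contains the laws under which every $k$ rows are independent.
- $\mathcal P_k^{\rm iid}$ contains the laws in $\mathcal P_k$ under which the columns $(\varepsilon_t^1,\ldots,\varepsilon_t^N)$ are i.i.d.

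Let $\tau_1<\cdots<\tau_J$ be the times $t$ at which $\mu_t^n\ne\mu_{t+1}^n$ for some $n$, and put $\tau_0=0$ and $\tau_{J+1}=T$. The hypotheses are those of [1]. The null set $\Omega_0$ is defined by $J=0$. The set $\Omega_1(\Delta,V,h)$ contains the means for which some $j$ satisfies

$$\min(\tau_j-\tau_{j-1},\tau_{j+1}-\tau_j)\ge h,\qquad \#\{n:|\mu^n_{\tau_j+1}-\mu^n_{\tau_j}|\ge\Delta\}\ge V.\tag{2}$$

To define the tests, let $E_t^n=(X_t^n-\varphi X_{t-1}^n)/\sqrt{1-\varphi^2}$. For $h\le\tau\le T-h$ and $1\le i,g<h$, let

$$D_{\tau i}^n=\frac{E^n_{\tau+1+i}-E^n_{\tau+1-i}}{\sqrt2},\qquad Z_\tau^n(g)=\frac1{\sqrt g}\sum_{i=1}^gD^n_{\tau i}.$$

Both are normal with variance 1, and have mean 0 under $\Omega_0$. If $\tau=\tau_j$ satisfies (2), the mean of $D_{\tau i}^n$ is

$$\delta_n=(\mu^n_{\tau+1}-\mu^n_\tau)/\sqrt{2B}.\tag{3}$$

**function** Count-detect$(z,c)$

1. For each $\tau$, set $Y_\tau=\#\{n:|Z^n_\tau(h-1)|>z\}$.
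2. Reject $\Omega_0$ if $Y_\tau\ge c$ for some $\tau$.

**function** Split-detect$(g,g',z,c)$, for $g+g'<h$

1. For each $\tau$, set $w^n_\tau=\operatorname{sign}(Z_\tau^n(g))\,\mathbf 1\{|Z_\tau^n(g)|>z\}$.
2. Reject $\Omega_0$ if for some $\tau$ we have $w_\tau\neq0$ and $\langle w_\tau,D_{\tau i}\rangle\ge c\|w_\tau\|$ for every $g<i\le g+g'$.

REMARKS 1. Under $\mathcal P_k$, all joint moments of order at most $k$ agree with those of the independent model. For $k\ge4$ this includes the population correlations and Mardia's skewness and kurtosis. The array need not be jointly Gaussian.

## 3 Detection boundaries under an AR(1) process

We fix $\Delta>0$ and let $N\to\infty$ with

$$\frac{\log\log T}{\log N}\to\zeta\in[0,1),\qquad \log N=O(\log T).\tag{4}$$

This includes the setting $\log T\sim N^\zeta$ of [1], and also $T$ polynomial in $N$. For a class $\mathcal P$, define

$$\mathcal R(\mathcal P)=\inf_{\rm tests}\Big[\sup_{P\in\mathcal P,\,\mu\in\Omega_0}P_\mu(\text{Type I error})+\sup_{P\in\mathcal P,\,\mu\in\Omega_1(\Delta,V,h)}P_\mu(\text{Type II error})\Big].$$

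We call $h^*$ the *detection boundary* for $\mathcal P$ if both of the following hold for each fixed $0<\epsilon<1$.

- When $h\ge(1+\epsilon)h^*$, we have $\mathcal R(\mathcal P)\to0$.
- When $h\le(1-\epsilon)h^*$, there are stationary laws $P=P_N\in\mathcal P$ with $\mathcal R(\{P\})\to1$.

For $\lambda\ge0$, let $\beta_c=1-\zeta-\frac14(\sqrt\lambda+\sqrt{1-\zeta+\lambda})^2$ and

$$\rho(\beta,\zeta,\lambda)=\begin{cases}\beta-\frac{1-\zeta}{2}+\lambda,&\beta\le\beta_c,\\[2pt] \big(\sqrt{1-\zeta+\lambda}-\sqrt{1-\zeta-\beta}\big)^2,&\beta>\beta_c.\end{cases}\tag{5}$$

At $\lambda=0$ we have $\beta_c=\frac34(1-\zeta)$, and (5) is the constant $\rho_Z(\beta,\zeta)$ of [1, 4, 5].

**Theorem 1.** *Assume (1) and (4), with $k$ even. The detection boundary for $\mathcal P_k$ is as follows, and Count-detect attains it.*

i. *When $\min(V,k)=o(\frac{\log T}{\log N})$,*
$$h^*=\frac{4B\log T}{\min(V,k)\,\Delta^2}.$$

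ii. *When $\frac{\log T}{k\log N}\to\lambda\in[0,\infty)$ and $V\sim N^{1-\beta}$ with $\max(0,\frac{1-\zeta}2-\lambda)<\beta<1-\zeta$,*
$$h^*=4B\,\rho(\beta,\zeta,\lambda)\frac{\log N}{\Delta^2}.$$

**Theorem 2.** *Assume (1) and (4), with $k$ even. Let $V\sim N^{1-\beta}$ with $\frac{1-\zeta}2<\beta<1-\zeta$. The detection boundary for $\mathcal P^{\rm iid}_k$ is as follows, and Split-detect attains it.*

i. *When $k=o\big(\frac{\log T}{(\log N)^2}\big)$,*
$$h^*=\frac{2\log T}{k\log(V/k)}.$$

ii. *When $k(\log N)^2/\log T\to\infty$,*
$$h^*=4B\,\rho_Z(\beta,\zeta)\frac{\log N}{\Delta^2}.$$

REMARKS 2. In the proof in [1], $2B(h)/h$ is the variance of the difference of two adjacent means of length $h$, so $B(h)\to B$. The two sufficient conditions of [1] therefore correspond to Theorem 1 i with $k\ge V$ and Theorem 1 ii with $\lambda=0$.

In the first regime of [1], its condition remains sufficient for every $\epsilon$ exactly when $\liminf k/V\ge1$. In the second regime, it remains sufficient when $\lambda=0$. For $0<\lambda\le\infty$ and small $\epsilon$, it is insufficient for every test, including the SL-based algorithm. The case $\lambda=\infty$ is covered by Theorem 1 i.

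The boundary in Theorem 2 i depends on neither $\Delta$ nor $\varphi$. To first order, the noise imitates a large fixed jump as easily as a small one.

## 4 Numerical values

The loss already appears for polynomial $T$. Table 1 evaluates (5) for $T=N^2$ and fixed $k$, so that $\zeta=0$ and $\lambda=2/k$. The entries are asymptotic constants, not simulation results.

| $\beta$ | $k=2$ | $k=4$ | $k=10$ | $k=100$ | independent |
|---|---|---|---|---|---|
| 0.60 | 0.611 | 0.351 | 0.214 | 0.120 | 0.100 |
| 0.75 | 0.836 | 0.525 | 0.355 | 0.260 | 0.250 |
| 0.90 | 1.206 | 0.825 | 0.607 | 0.481 | 0.468 |

Table 1: The constant $\rho$ for the class $\mathcal P_k$ when $T=N^2$.

For the smaller class $\mathcal P_k^{\rm iid}$, Theorem 2 ii shows that pairwise independence already gives the last column. Thus the amount of independence needed depends on whether the innovation vectors can be dependent over time.

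## 5 Discussion

Theorem 2 leaves the constant open when $k\asymp\log T/(\log N)^2$. In that case the proofs show that detection is impossible below the boundary in Theorem 2 ii, and possible at a sufficiently large multiple of $\log N$.

Theorem 1 does not treat $V\asymp\log T/\log N$ with $k\gtrsim V$, nor changes denser than those in part ii when $\lambda<\infty$. We have not treated bounded odd $k$. The tests are tuned using $k$, $V$, $h$, $\Delta$ and $\varphi$, and we do not claim that the SL-based algorithm attains the new boundaries.

## 6 Appendix

Write $a=1-\zeta$ and, where $\beta$ is defined, $b=a-\beta$. Let $\phi$ be the standard normal density, $\Phi$ its distribution function or law, and $\Phi_n$ the $n$-fold product law. A law on $\mathbb R^n$ is *$k$-normal* if all its $k$-dimensional marginals are $\Phi_k$. Inequalities between measures are understood setwise.

We use $2\Phi(-z)\le e^{-z^2/2}$ for $z\ge0$. Put $\ell=\lceil2\sqrt{\log N}\rceil$, so that $2\Phi(-\ell)\le N^{-2}$.

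The set $\Omega_1$ shrinks as $h$ grows. We may therefore take $h=\lceil(1+\epsilon)h^*\rceil$ in the upper bounds and $h=\lfloor(1-\epsilon)h^*\rfloor$ in the lower bounds. In all cases $h\to\infty$ and $h=O(\log T)$.

### 6.1 Proof of Theorem 1

We use three lemmas, proved in Section 6.3. The first reduces the lower bound to a single window.

Let $\bar\mu_t$ equal $-\Delta/2$ for $1\le t\le h$, $\Delta/2$ for $h<t\le2h$, and 0 otherwise. Put $\nu_t=(\bar\mu_t-\varphi\bar\mu_{t-1})/\sqrt{1-\varphi^2}$ and $\theta=\|\nu\|$. Then $\nu$ is supported on $\{1,\ldots,2h+1\}$, and $\theta^2=h\Delta^2/(2B)+O(1)$.

**Lemma 1.** *Let $S$ be a fixed or random set of $V$ indices. Let $Q$ be the law of $\theta\mathbf 1_S+Z$, where $Z\sim\Phi_N$ is independent of $S$. Suppose that there are a $k$-normal law $H$, a law $Q'$ and a constant $c<1$ with*

$$d_{\rm TV}(Q,Q')\to0,\qquad H\ge pQ',\qquad p\ge T^{-c}.$$

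*Then $\mathcal R(\{P\})\to1$ for some stationary $P\in\mathcal P_k$. If $H=\Phi_N$, then $P$ is the fully independent law.*

The second lemma constructs $H$ on a finite alphabet. It extends the type of bound proved for bits in [13] to several letters with very different frequencies.

Let $q=(q_0,\ldots,q_d)$ be a probability vector with positive entries and $q_0\ge\frac12$, and put $m_j=nq_j$. Call $j\ge1$ *common* if $m_j\ge k$ and *rare* otherwise. For $y\in\mathbb Z_+^d$ with $|y|=\sum y_j\le n$, let $U_y$ be the uniform law on the words in $\{0,\ldots,d\}^n$ that contain each letter $j\ge1$ exactly $y_j$ times. Define

$$R_j=\begin{cases}1+|y_j-m_j|/\sqrt{km_j},&j\text{ common},\\ 1+y_j/m_j,&j\text{ rare}.\end{cases}$$

**Lemma 2.** *If $kd\le n/400$, there is a signed measure $\sigma_y$ with the same $k$-dimensional marginals as $U_y$ such that*

$$|\sigma_y|\le A_y\,q^{\otimes n},\qquad A_y=C^{kd}\max_\alpha\prod_{j=1}^dR_j^{\alpha_j}.$$

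*Here $C\ge1$ is an absolute constant. The maximum is over $\alpha\in\mathbb Z_+^d$ with $|\alpha|\le k$ and with $\alpha_j\le y_j$ for rare $j$.*

Consequently, for $0<p\le1/A_y$,

$$H_y=q^{\otimes n}+p(U_y-\sigma_y)\tag{6}$$

is a probability law. It has the $k$-dimensional marginals of $q^{\otimes n}$ and satisfies $H_y\ge pU_y$.

The third lemma concerns the exponents

$$G_1(r)=\max_{|x|\le\sqrt a}\Big\{\frac a2-\beta+\frac{x^2}2-(x-\sqrt r)^2\Big\},\qquad G_2(r)=(\sqrt r+\sqrt b)^2-a.$$

**Lemma 3.** *In the setting of Theorem 1 ii, let $\lambda>0$ and $\rho=\rho(\beta,\zeta,\lambda)$. If $\beta\le\beta_c$, then $\rho<a/4$. For every admissible $\beta$ and $0<r<\rho$, we have $G_1(r)<\lambda$ and $G_2(r)<\lambda$.*

The main idea of the lower bound is to sort the scores in a window into unit intervals and prescribe all the counts at once. The constraint $|\alpha|\le k$ in Lemma 2 is shared by the intervals. The cost of imitating all the counts is therefore governed by the largest of their exponents, not by the sum. This is why one threshold suffices for the upper bound.

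PROOF OF THEOREM 1 i. Let $K=\min(V,k)$.

*Upper bound.* Use Count-detect with $z^2=2(1+\frac\epsilon2)(\log T)/K$ and $c=K$. A union bound over times and sets of $K$ sequences gives

$$P_\mu(\text{Type I error})\le TN^Ke^{-Kz^2/2}=N^KT^{-\epsilon/2}\to0.$$

At a change satisfying (2), at least $K$ scores have absolute mean at least

$$\theta_1=\Delta\sqrt{(h-1)/(2B)}.\tag{7}$$

Here $\theta_1^2\sim2(1+\epsilon)(\log T)/K$, so $\theta_1>z$ and $(\theta_1-z)^2/\log N\to\infty$. The Type II error is at most $Ke^{-(\theta_1-z)^2/2}\to0$.

*Lower bound.* Take $S=\{1,\ldots,V\}$. Let $F$ be $N(\theta,1)$ conditioned on $[\theta-\ell,\theta+\ell]$, and let $Q'=F^{\otimes V}\otimes\Phi_{N-V}$. Then $d_{\rm TV}(Q,Q')\le1/N$, and $F\le A\Phi$ with $A=2e^{\theta^2/2+\theta\ell}$.

Since $\theta^2/2\sim(1-\epsilon)(\log T)/K\gg\log N$, we have $A>N$ and $K\log A\sim(1-\epsilon)\log T$. Choose a prime $M\in(A,2A]$ and write $\Phi=M^{-1}F+(1-M^{-1})F_0$, where $F_0$ is a probability law.

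We use the polynomial construction of Joffe [15]. Let $f$ be a uniform random polynomial of degree less than $K$ over $\mathbb F_M$. Given $f$, draw the coordinates independently. For $n\le V$ use $F$ if $f(n)=0$ and $F_0$ otherwise. For $n>V$ use $\Phi$.

Any $K$ of $f(1),\ldots,f(V)$ are independent and uniform, so the resulting law $H$ is $k$-normal. The event $f\equiv0$ gives $H\ge M^{-K}Q'$, and $M^K=T^{1-\epsilon+o(1)}$. Lemma 1 applies. ∎

PROOF OF THEOREM 1 ii, UPPER BOUND. First let $\lambda>0$, so that $k=N^{\zeta+o(1)}$. Put $r=(1+\epsilon)\rho$. Then (7) gives $\theta_1^2\sim2r\log N$. We use $z=x\sqrt{2\log N}$ for a constant $x$. Pairwise independence gives $\operatorname{Var}Y_\tau\le EY_\tau$.

**Case 1:** $\beta>\beta_c$. By (5) we can choose $x$ with
$$\max(\sqrt{a+\lambda},\sqrt r)<x<\sqrt r+\sqrt b.$$
Take $c=k$. The Type I error is at most

$$T\binom Nk N^{-kx^2}\le\exp\{k\log N\,(\lambda+a-x^2+o(1))\}\to0.$$

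At a change satisfying (2), $EY_\tau\ge N^{1-\beta-(x-\sqrt r)^2+o(1)}$. This exponent exceeds $\zeta$, so $EY_\tau/k\to\infty$. Chebyshev's inequality shows that the Type II error tends to 0.

**Case 2:** $\beta\le\beta_c$. Take $x=2\sqrt\rho$, and put

$$m=2N\Phi(-z),\qquad v=V[\Phi(\theta_1-z)-2\Phi(-z)],\qquad c=m+v/2.$$

By Lemma 3, $m=N^{1-4\rho+o(1)}\ge k$ for large $N$. Also $v=N^{1-\beta-\rho+\eta+o(1)}$, where $\eta=\rho-(2\sqrt\rho-\sqrt r)^2>0$. Hence

$$v/\sqrt{km}=N^{\lambda+\eta+o(1)}.$$

Under the null, the $k$th central moment of $Y_\tau$ equals that of a binomial variable $Y$ with mean $m$. We bound it by the moment method of [10, 11]. For $t=\sqrt{k/m}\le1$,

$$E(Y-m)^k\le k!\,t^{-k}E\cosh(t(Y-m))\le k!\,t^{-k}e^{mt^2}\le(e^2km)^{k/2}.$$

The Type I error is thus at most $T(6\sqrt{km}/v)^k\to0$. At a change satisfying (2), $EY_\tau\ge m+v$. The Type II error is at most $4(m+v)/v^2\to0$.

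Finally let $\lambda=0$. Note that $\rho(\beta,\zeta,\lambda')\to\rho_Z(\beta,\zeta)$ as $\lambda'\downarrow0$. Fix a sufficiently small $\lambda'>0$, depending on $\epsilon$, and put $k'=2\lceil\log T/(2\lambda'\log N)\rceil$. For large $N$ we have $k'\le k$, so $\mathcal P_k\subset\mathcal P_{k'}$. By (4), all limit points of $\log T/(k'\log N)$ lie in $(0,\lambda']$. Apply the preceding cases along subsequences. ∎

PROOF OF THEOREM 1 ii, LOWER BOUND. Put $r=(1-\epsilon)\rho$, so that $\theta^2\sim2r\log N$. Let $S$ be uniform among the sets of size $V$. We verify the conditions of Lemma 1.

**Case 1:** $\lambda>0$. Divide $[\theta-\ell,\theta+\ell]$ into $d=2\ell$ unit intervals $I_j$, with midpoints $x_j\sqrt{2\log N}$. Let $F_j$ be $N(\theta,1)$ conditioned on $I_j$, with density $f_j$. Let $\pi_j$ be the probability of $I_j$ under $N(\theta,1)$ conditioned on $\bigcup_iI_i$.

Put $q_j=\frac12\inf_{I_j}\phi/f_j$. Then $\sum_{j\ge1}q_jF_j\le\Phi/2$. Hence there are $q_0\ge\frac12$ and a law $F_0$ with

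$$\Phi=\sum_{j=0}^dq_jF_j.\tag{8}$$

The $x_j$ are bounded, and $f_j=N^{o(1)}$ on $I_j$. Uniformly in $j\ge1$,

$$m_j=Nq_j=N^{1-x_j^2+o(1)},\qquad v_j:=V\pi_j=N^{1-\beta-(x_j-\sqrt r)^2+o(1)}.\tag{9}$$

Given $S$, assign independent letters to the indices, with law $\pi$ inside $S$ and law $q$ outside. Then replace each letter $j$ by an independent draw from $F_j$. The resulting law is within $1/N$ of $Q$ in total variation.

Let $y_j$ count the letter $j$. The word is exchangeable, so its law given $y$ is $U_y$. With $L=\log N$, call $y$ *typical* if

$$|y_j-m_j|\le L(\sqrt{m_j}+Vq_j+v_j)\quad\text{for common }j,$$
$$y_j\le L(m_j+v_j)\quad\text{for rare }j.$$

Each right side is at least $L$ times the expectation of the left side. Thus $y$ is typical with probability at least $1-d/L\to1$. Let $Q'$ be the law of the draws conditioned on this event. Then $d_{\rm TV}(Q,Q')\to0$.

We now bound $A_y$ for typical $y$, with $n=N$ in Lemma 2. That lemma applies because $kd=N^{\zeta+o(1)}$.

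If $j$ is common, (9) gives $x_j^2\le a+o(1)$. Therefore

$$R_j\le1+L\Big(1+\frac V{\sqrt{kN}}+\frac{v_j}{\sqrt{km_j}}\Big)\le N^{\max\{0,\ a/2-\beta,\ G_1(r)\}+o(1)}.$$

If $j$ is rare, then $R_j\le1+L+Lv_j/m_j\le N^{O(1)}$, and at least one of the following holds.

- $\max(m_j,v_j)\le k/L^2$. Then $\alpha_j\le y_j\le2k/L$, so $R_j^{\alpha_j}\le e^{O(k)}$.
- $v_j\le m_j$. Then $R_j=N^{o(1)}$.
- $v_j>k/L^2$. Then (9) gives $x_j\le\sqrt r+\sqrt b+o(1)$. Hence $v_j/m_j=N^{2x_j\sqrt r-r-\beta+o(1)}\le N^{G_2(r)+o(1)}$.

Since $|\alpha|\le k$ and $e^{O(kd)}=N^{o(k)}$, we obtain, uniformly over typical $y$,

$$A_y\le N^{k(G+o(1))}=T^{G/\lambda+o(1)},\qquad G=\max\{0,\tfrac a2-\beta,G_1(r),G_2(r)\}.$$

By Lemma 3 and the assumption on $\beta$, we have $G<\lambda$. Take $p=T^{-c}$ with $G/\lambda<c<1$. Average (6) over the conditional law of typical $y$, and replace each letter $j$ by a draw from $F_j$. By (8), the result is a $k$-normal law $H\ge pQ'$.

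**Case 2:** $\lambda=0$. This is the bound for independent sequences, known for white noise from [4, 5]. We give a proof in the form needed for Lemma 1.

Let $\mathcal L=dQ/d\Phi_N$ and $\Lambda(z)=e^{\theta z-\theta^2/2}$. Let $(z_n)$ have law $Q$, and let $S'$ be an independent copy of $S$. Since $P(I\subset S')\le(V/N)^{|I|}$ for every set $I$,

$$E\big[\mathcal L\mid S,(z_n)_{n\in S}\big]=E_{S'}\prod_{n\in S\cap S'}\Lambda(z_n)\le W:=\prod_{n\in S}\Big(1+\frac VN\Lambda(z_n)\Big).$$

For $0<u\le1$, the inequality $\log(1+t)\le t^u/u$ gives

$$E\log W\le N^{1-(1+u)\beta+u(1+u)r+o(1)}.$$

Take $u=1$ if $\beta\le3a/4$, and $u=\sqrt b/(\sqrt a-\sqrt b)$ otherwise. In both cases $1-(1+u)\beta+u(1+u)\rho_Z=\zeta$. As $r<\rho_Z$, it follows that $E\log W=o(\log T)$. Consequently

$$Q(\mathcal L>\sqrt T)\le P(W>T^{1/4})+T^{-1/4}\to0.$$

The law $Q'=Q(\cdot\mid\mathcal L\le\sqrt T)$ satisfies $Q'\le2\sqrt T\,\Phi_N$ for large $N$. Lemma 1 applies with $H=\Phi_N$. ∎

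### 6.2 Proof of Theorem 2

UPPER BOUNDS. Fix $\kappa\in(\zeta,1-\beta)$ and $\eta>0$. Put $\rho'=\rho_Z(\beta,\kappa)$ and $k'=\min(k,2\lfloor\frac12\log T\rfloor)$. Let

$$g=\Big\lceil(1+\eta)\frac{4B\rho'\log N}{\Delta^2}\Big\rceil,\qquad g'=\Big\lceil\frac{2(1+\eta)\log T}{k'\log(N^\kappa/k')}\Big\rceil.$$

Use Split-detect with $c=N^{\kappa/2}$ and $z=x\sqrt{2\log N}$, where $x=\min(2\sqrt{\rho'},\sqrt{1-\kappa})$. We show that both errors tend to 0 whenever $h>g+g'$.

Fix $\tau$ and omit it from the notation. Under $\mathcal P_k^{\rm iid}$ the vectors $D_i$ are independent, and each is $k$-normal after centring. Under the null, given $w\ne0$, the variable $\langle w,D_i\rangle/\|w\|$ has $k'$th moment $(k'-1)!!\le(k')^{k'/2}$ for $i>g$. The Type I error is therefore at most

$$T(k'/N^\kappa)^{k'g'/2}\le T^{-\eta}.$$

Now let $\tau$ satisfy (2), with $\delta$ as in (3). Put $\vartheta_n=\sqrt g\,|\delta_n|$ and $p_n=P(w^n\ne0)$, and define

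$$m=\sum_{\vartheta_n\le1}p_n\le N^{1-x^2+o(1)},\qquad v=\sum_{\vartheta_n>1}p_n.$$

On both branches of $\rho_Z$ we have $x>\sqrt{\rho'}$ and

$$1-\beta-(x-\sqrt{\rho'})^2=\tfrac12(1+\kappa-x^2)\ge\kappa.$$

At least $V$ indices have $\vartheta_n^2\ge2(1+\eta)\rho'\log N$. Hence $v\ge N^{(1+\kappa-x^2)/2+\eta'}$ for some $\eta'>0$, and

$$v^2/(m+v)\ge N^{\kappa+\eta'+o(1)}.\tag{10}$$

The ratio of the probability that $w^n=-\operatorname{sign}\delta_n$ to the probability that $w^n=\operatorname{sign}\delta_n$ is at most $e^{-2z\vartheta_n}$. Thus $E(w^n\delta_n)\ge0$ for all $n$, and $E(w^n\delta_n)\ge p_n/(2\sqrt g)$ when $\vartheta_n>1$.

We also have $\operatorname{Var}(w^n\delta_n)=O(p_n)$ uniformly. If $\vartheta_n\le2z$, this holds because $\delta_n^2\le4z^2/g=O(1)$. Otherwise $p_n\ge\frac12$ and $\operatorname{Var}(w^n\delta_n)\le4\vartheta_n^2e^{-\vartheta_n^2/8}=O(1)$.

By pairwise independence, (10), and the inequalities of Chebyshev and Markov, with probability tending to 1,

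$$\langle w,\delta\rangle\ge\frac v{4\sqrt g},\qquad\|w\|^2\le(m+v)\log N.$$

On this event $\langle w,\delta\rangle\ge2c\|w\|>0$ for large $N$. Each of the $g'$ comparisons then fails with conditional probability at most $N^{-\kappa}$. Since $g'=O(\log T)$ and $\kappa>\zeta$, the Type II error tends to 0.

It remains to choose the parameters. In part i we have $k'=k$ and $g=O(\log N)=o(h^*)$. Moreover

$$\frac{\log(N^\kappa/k)}{\log(V/k)}\ge\frac{\kappa-\zeta}{1-\beta-\zeta}-o(1).$$

So $g+g'<h$ if $\kappa$ is close to $1-\beta$ and $\eta$ is small. In part ii we have $g'=o(\log N)$. Then $g+g'<h$ if $\kappa$ is close to $\zeta$ and $\eta$ is small. When $k\asymp\log T/(\log N)^2$, we have $g+g'=O(\log N)$, as stated in Section 5.

LOWER BOUNDS. The last case of Section 6.1 uses the fully independent law, which belongs to $\mathcal P_k^{\rm iid}$ for every $k$. This proves the lower bounds in part ii and in Section 5.

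For part i, consider a mean equal to $\Delta$ at times $u+1,\ldots,u+h$ in the first $V$ sequences, and 0 elsewhere. It lies in $\Omega_1$ when $h\le u<T-h$. It shifts $h+1$ consecutive innovation columns. In the first $V$ coordinates each shift is $c_i\mathbf 1$, where

$$(c_1,c_2,c_3)=\frac{\Delta}{\sqrt{1-\varphi^2}}\,(1,\ 1-\varphi,\ -\varphi).$$

Let $F^{(i)}$ be $N(c_i,1)$ conditioned on $[c_i-\ell,c_i+\ell]$, and put $Q_i=(F^{(i)})^{\otimes V}$. For a sufficiently large constant $C'$, the number $q_1=e^{-C'\ell}$ satisfies $q_1F^{(i)}\le\Phi/2$ for each $i$.

Apply Lemma 2 with $n=V$, $d=1$ and $y=V$. The letter 1 is common, because $V/k\ge N^{b+o(1)}$. Replace the letter 1 by a draw from $F^{(i)}$, and the letter 0 by a draw from $(\Phi-q_1F^{(i)})/(1-q_1)$. This gives signed measures $\sigma_i$ with the $k$-dimensional marginals of $Q_i$ and

$$|\sigma_i|\le p^{-1}\Phi_V,\qquad p^{-1}:=C^k\big(1+\sqrt{V/(kq_1)}\big)^k=(V/k)^{(1+o(1))k/2}.$$

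The order $(V/k)^{k/2}$ is the one found for bits in [12, 13]. Define

$$H_0=\Phi_V-\frac p3\sum_{i=1}^3\sigma_i,\qquad H=H_0+\frac p3\sum_{i=1}^3Q_i.$$

Then $0\le H_0\le2\Phi_V$, the mass of $H_0$ is $1-p$, and $H$ is $k$-normal. Let $P$ have i.i.d. columns with law $H\otimes\Phi_{N-V}$. The last $N-V$ rows carry no information, and we discard them.

Let $H_1$ be the restriction of $H_0$ to $[-\ell,\ell]^V$. Then $H_1\le H$, and the mass of $H_1$ is at least $1-p-2/N$. Its translate by $c_i\mathbf 1$ is at most $2Q_i\le(6/p)H$.

Since $p\le k/V$ and $hk=O(\log T)$, we have $(h+1)(p+2/N)\to0$. Normalize the product of the $h+1$ translates of $H_1$. This gives a law $\bar Q$ within $o(1)$ of the law of the shifted block, with

$$\bar Q\le2(6/p)^{h+1}H^{\otimes(h+1)}=T^{1-\epsilon+o(1)}H^{\otimes(h+1)}.$$

Choose $u$ uniformly among the $T^{1-o(1)}$ admissible multiples of $h+1$, and replace the shifted block by a draw from $\bar Q$. Under $P$, the likelihood ratio of this mixture is an average of independent variables with mean 1, each at most $T^{1-\epsilon+o(1)}$. Its variance is at most $T^{-\epsilon+o(1)}$. The data are a fixed function of the shifted innovations, so $\mathcal R(\{P\})\to1$. ∎

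### 6.3 Proofs of the lemmas

PROOF OF LEMMA 1. We may assume $p\le\frac12$. Write $H=pQ'+(1-p)Q''$.

Give the sites $u\in\mathbb Z$ i.i.d. marks $M_u\in\{0,1,2\}$, with probabilities $1-h^{-2}$, $ph^{-2}$ and $(1-p)h^{-2}$. Call $u$ *active* if $M_u\ne0$ and $M_{u'}=0$ for $0<|u'-u|\le2h$. The windows $\{u+1,\ldots,u+2h+1\}$ of active sites are disjoint.

Start with an i.i.d. standard normal array, independent of the marks. For each active $u$, consider the $N$ projections of its rows on the unit vector $\nu_{\cdot-u}/\theta$. Replace them by a fresh draw from $Q'$ if $M_u=1$, and from $Q''$ if $M_u=2$. Leave the orthogonal components unchanged. Let $\varepsilon$ be the resulting stationary array, with law $P$.

Given the set of nonzero marks, the fresh draws are i.i.d. with law $H$. Any $k$ rows therefore keep their original law, so $P\in\mathcal P_k$. If $H=\Phi_N$, the whole array keeps its original law.

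Let $U$ be uniform on $\{1,\ldots,T'\}$, where $T'=T-2h-1$, and put $\mu_t^n=\bar\mu_{t-U}\mathbf 1\{n\in S\}$. This mean lies in $\Omega_1$. It has the same effect on (1) as replacing $\varepsilon$ by
$$\varepsilon'=\varepsilon+\nu_{\cdot-U}\mathbf 1_S.$$
It suffices to show that the laws of $\varepsilon$ and $\varepsilon'$ are within $o(1)$ in total variation.

Let $\tilde\varepsilon$ be the array constructed after resetting $M_U$ to 1. With probability at least $1-(4h+1)/h^2$, all original marks within distance $2h$ of $U$ are 0. On this event the reset makes $U$ active and changes the status of no other site. Given $U$ and the marks, the laws of $\varepsilon'$ and $\tilde\varepsilon$ then differ only in the projections at $U$. These are independent of the other components, and have laws $Q$ and $Q'$ respectively. Hence $d_{\rm TV}(\varepsilon',\tilde\varepsilon)\to0$.

The likelihood ratio of the reset marks to the original marks is

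$$\frac{h^2}{pT'}\sum_{u=1}^{T'}\mathbf 1\{M_u=1\}.$$

Its variance is at most $h^2/(pT')\to0$. The arrays $\tilde\varepsilon$ and $\varepsilon$ are built from their marks by the same rule, so $d_{\rm TV}(\tilde\varepsilon,\varepsilon)\to0$. ∎

PROOF OF LEMMA 2. For a count vector $x$, put $x_0=n-|x|$. Consider a pattern on $k$ given positions with $k_j$ copies of letter $j$. Its probability under $U_x$ is $\prod_{j=0}^d(x_j)_{k_j}/(n)_k$, in falling factorial notation. This is a polynomial of total degree at most $k$ in $(x_1,\ldots,x_d)$.

As in [12, 13], the problem is thus one of matching moments. We find coefficients $\omega(x)$ with $f(y)=\sum_x\omega(x)f(x)$ for all polynomials $f$ of degree at most $k$, and set $\sigma_y=\sum_x\omega(x)U_x$.

For common $j$, let $s_j=\lceil\sqrt{m_j/k}\rceil$ and choose $t_j\in\{\lceil m_j\rceil,\ldots,\lceil m_j\rceil+s_j-1\}$. For rare $j$, let $s_j=1$ and $t_j=0$. Put $u_j=(y_j-t_j)/s_j$. Newton's interpolation formula, in multi-index notation, gives

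$$f(y)=\sum_{|\alpha|\le k}\ \sum_{\gamma\le\alpha}(-1)^{|\alpha-\gamma|}\binom u\alpha\binom\alpha\gamma f(x),\qquad x_j=t_j+s_j\gamma_j.\tag{11}$$

Define $\omega$ by averaging (11) over the $\prod_js_j$ choices of $t$. A point $x$ determines $t$ and $\gamma$. It therefore occurs in at most $(k+1)^d\le2^{kd}$ terms of the average.

At these points, $0\le x_j-m_j\le4\sqrt{km_j}$ for common $j$, and $|x_j-m_j|\le k$ for rare $j$. Hence

$$|x_0-m_0|\le4\sqrt{kdn}+kd\le5\sqrt{kdn}\le n/4.$$

In particular $x_0\ge n/4$, so $U_x$ is defined.

Let $\psi_m(i)=e^{-m}m^i/i!$. Stirling's bounds give $\psi_n(n)\le n^{-1/2}$ and

$$\psi_m(i)\ge(e\sqrt i)^{-1}e^{-(i-m)^2/m}\quad\text{for }i\ge1.\tag{12}$$

The multinomial probability of $x$ therefore satisfies

$$\operatorname{Mult}(x)=\frac{\prod_{j=0}^d\psi_{m_j}(x_j)}{\psi_n(n)}\ge e^{-1-50kd}\prod_{j=1}^d\psi_{m_j}(x_j).\tag{13}$$

We claim that, for an absolute constant $C_1$ and every $j\geq 1$,

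$$\frac1{s_j}\Big|\binom{u_j}{\alpha_j}\Big|\binom{\alpha_j}{\gamma_j}\le C_1^kR_j^{\alpha_j}\psi_{m_j}(x_j).\tag{14}$$

If $j$ is common, then $|u_j|\le kR_j$. So

$$\Big|\binom{u_j}{\alpha_j}\Big|\le\frac{(2kR_j)^{\alpha_j}}{\alpha_j!}\le e^{2k}R_j^{\alpha_j},\qquad\binom{\alpha_j}{\gamma_j}\le2^k.$$

Also $x_j\le5m_j\le5ks_j^2$, so (12) gives $\psi_{m_j}(x_j)\ge e^{-1-16k}/(\sqrt{5k}\,s_j)$. This proves (14) for common $j$.

If $j$ is rare, then $u_j=y_j$ and $x_j=\gamma_j$. The left side of (14) vanishes unless $\alpha_j\le y_j$, and

$$\frac{\binom{y_j}{\alpha_j}\binom{\alpha_j}{\gamma_j}}{\psi_{m_j}(\gamma_j)}\le e^{m_j}\Big(\frac{y_j}{m_j}\Big)^{\alpha_j}\frac{m_j^{\alpha_j-\gamma_j}}{(\alpha_j-\gamma_j)!}\le e^{2k}R_j^{\alpha_j}.$$

Multiplying (14) over $j$, summing over $\alpha$ and using (13), we get $|\omega(x)|\le A_y\operatorname{Mult}(x)$. The lemma follows because $q^{\otimes n}=\sum_x\operatorname{Mult}(x)U_x$. ∎

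PROOF OF LEMMA 3. The two branches of (5) are $\rho_1=a/2-b+\lambda$ and $\rho_2=(\sqrt{a+\lambda}-\sqrt b)^2$. Their difference

$$\rho_2-\rho_1=2\big(b+a/4-\sqrt{(a+\lambda)b}\big)$$

has the sign of $(b-a/4)^2-\lambda b$. Also, $\beta\le\beta_c$ is equivalent to $b-a/4\ge\sqrt{\lambda b}$.

If $\beta\le\beta_c$, then $b>\lambda$ and so $b-a/4>\lambda$. Hence $\rho=\rho_1<a/4$ and $\rho_1\le\rho_2$. If $\beta>\beta_c$ and $\rho_1\le a/4$, then $\lambda\le b-a/4<\sqrt{\lambda b}$, so $\rho=\rho_2<\rho_1$. Thus $\rho\le\rho_2$ always, and $\rho\le\rho_1$ whenever $\rho_1\le a/4$.

Let $r<\rho$. Then $G_2(r)<G_2(\rho_2)=\lambda$.

If $r\le a/4$, then $r<\rho_1$. The maximum defining $G_1$ is at $x=2\sqrt r$, and $G_1(r)=\lambda+r-\rho_1<\lambda$.

If $r>a/4$, the maximum is at $x=\sqrt a$, and

$$G_1(r)=b-(\sqrt a-\sqrt r)^2=2\sqrt{ar}-r-\beta.$$

Either this is at most 0, or $\sqrt a<\sqrt r+\sqrt b$. In the second case $G_1(r)<r+2\sqrt{rb}-\beta=G_2(r)<\lambda$. ∎
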